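# Multi-access Coded Caching under Uncoded Placement: A Logarithmic Gain and the Optimal Rate within $3.5L$ Files for Many Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-access caching system of Hachem et al., with $N\ge K$ files, $K$ cache-nodes of size $M$, and $K$ users that each read $L\ge2$ cyclically consecutive cache-nodes. The placement is uncoded and the delivery is arbitrary. For every integer $\gamma=KM/N$ between $1$ and $K/L$, we derive a new lower bound and construct a new XOR-based scheme. If $K\ge (N/M)^2/(L-1)$, the two are less than $3.5L$ files apart, and the optimal rate is
$$\frac{K}{\gamma+1}-(L-1)\log_2\frac{N}{LM}+O(L).$$
The best previous bounds under uncoded placement were up to a factor of two apart. We also show that the two standard tools of the area cannot reach this result. No placement delivery array (PDA) achieves the logarithmic gain under any uncoded placement, and the acyclic index coding bound can fall short of the optimal rate by an unbounded number of files.

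## I. Introduction

Coded caching reduces peak traffic by filling caches in advance, so that one broadcast serves many requests at once. In the model of Maddah-Ali and Niesen (MN) [1], a server holds $N$ files and each of $K$ users owns a cache of size $M=\gamma N/K$. The MN scheme has rate $(K-\gamma)/(\gamma+1)$, which is optimal under uncoded placement when $N\ge K$ [2], [3]. The scheme can be described by a placement delivery array (PDA) [4], and the converse is an average of acyclic index coding bounds [5].

This paper asks how much the optimal rate drops when each user can also read its neighbours' caches. The known schemes save $O(L)$ files. We show that, under uncoded placement and with many users, the true saving is $(L-1)\log_2\frac{N}{LM}+O(L)$ files.

*Notations:*

- $[a:b]=\{a,a+1,\ldots,b\}$ and $x^+=\max\{x,0\}$. We write $\log$ for $\log_2$ and $\oplus$ for XOR.
- Indices of users and cache-nodes are taken modulo $K$.
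- Throughout, $\ell=L-1\ge1$, $\gamma=KM/N$ and $q=N/M=K/\gamma$.

### A. Multi-access caching system

In the $(K,L,M,N)$ system of [6], a server holds files $W_1,\ldots,W_N$, each consisting of $F$ independent uniform bits. There are $K$ cache-nodes and $K$ users. User $k$ reads the nodes in $\mathcal A_k=[k:k+\ell]$. We assume $N\ge K$. A scheme has two phases.

- **Placement phase:** Each node stores at most $MF$ bits of the library, without coding and without knowing the requests.
- **Delivery phase:** User $k$ requests $W_{d_k}$. The server broadcasts a message $X$ of at most $RF$ bits, which may be any function of the library and the requests. Each user must recover its file from $X$ and its nodes.

Let $R^*$ be the infimum of the rate $R$ over all $F$ and all such schemes.

### B. Previous Results

Hachem et al. [6] achieved the rate $(K-\gamma L)/(\gamma+1)$ when $L\mid K$. Cheng et al. [7] removed the divisibility condition using PDAs. Lower rates for various parameters were obtained in [8]–[10], and lower bounds for coded placement appear in [6], [11].

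Wang, Cheng and Wu [12], whose work is our starting point, introduced the consecutive cyclic placement. They bounded the coded caching gain of every PDA under that placement, and came within one of their bound. This leaves open how much is lost by fixing the placement, and how much by using a PDA.

The closest work is that of Wan, Wei, Cheng and Caire [13]. They consider the cyclically $L$-separated placement, which divides each file equally among all $\gamma$-sets of nodes at pairwise distance at least $L$. They prove that its optimal rate is
$$R_{\rm sep}=\frac{(K-\gamma L)(K-\gamma\ell)}{K(\gamma+1)}.\tag{1}$$
By averaging acyclic bounds they also obtain
$$R^*\ge\frac1K\sum_{i=0}^{K-1}\bigl(K-\gamma(L+i)\bigr)^+.\tag{2}$$
These bounds agree at $\gamma=1$ and are within a factor of two in general. When $\gamma$ and $q/L$ are large, they are about $q/2$ files apart.

### C. Contributions

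All results concern uncoded placement with $N\ge K$, $L\ge2$ and $\gamma\in[1:\lfloor K/L\rfloor]$.

- We derive a lower bound for arbitrary delivery (Theorem 1). It shows that $R_{\rm sep}/R^*\to1$ as $LM/N\to0$, uniformly in $K$.
- We construct a scheme with a logarithmic gain (Theorem 2). When $K\ge q^2/\ell$, it is within $3.5\ell+1$ files of the lower bound (Theorem 3). The $L$-separated placement is therefore suboptimal by an unbounded number of files.
- We prove that PDAs cannot achieve the logarithmic gain, and that acyclic bounds cannot prove the matching converse (Theorem 4).

Section II gives the preliminaries, and Section III states and compares the results. Section IV describes the scheme, and Section V concludes. The remaining proofs are in the Appendices.

## II. Uncoded placement, PDA and the acyclic bound

An uncoded placement partitions $W_n$ into subfiles $W_{n,T}$, where $T\subseteq[1:K]$ is the exact set of nodes storing the subfile. Put
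$$\mu_T=\frac1{NF}\sum_{n=1}^N|W_{n,T}|,\qquad w_i=\sum_{|T|=i}\mu_T .$$
Then $\sum_iw_i=1$ and $\sum_i iw_i\le\gamma$. For $A,B\ge0$, the function $i\mapsto(A-iB)/(i+1)$ is convex and nonincreasing. Hence
$$\sum_iw_i\frac{A-iB}{i+1}\ge\frac{A-\gamma B}{\gamma+1}.\tag{3}$$

The *cyclic requests* are the $N$ request vectors given by $d_k\equiv k+s\pmod N$ for $k\in[1:K]$, where $s\in[1:N]$. Each has distinct entries. The average of $|W_{d_k,T}|/F$ over them is $\mu_T$.

A delivery is a *PDA delivery* if it has the following two properties.

- Each transmission is an XOR of requested packets intended for distinct users, and each of these users can read all the other packets from its nodes.
- Every packet that a user lacks is delivered to it by such a transmission.

Every scheme generated by a PDA has this form [4].

Let $k_1,\ldots,k_s$ be users with distinct requests. The *acyclic bound* [2], [5] is
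$$R\ge\frac1F\sum_{i=1}^s\ \sum_{T:\,T\cap(\mathcal A_{k_1}\cup\cdots\cup\mathcal A_{k_i})=\emptyset}|W_{d_{k_i},T}|.\tag{4}$$

## III. Main results

In this section $N\ge K$, $L\ge2$ and $\gamma\in[1:\lfloor K/L\rfloor]$.

**Theorem 1.** Under uncoded placement, for every integer $h\ge0$ with $\ell2^h\le K$,
$$R^*\ge\frac{K(1-2^{-h})-\gamma\ell h}{\gamma+1}.\tag{5}$$
In particular,
$$R^*\ge\frac{K-\gamma\ell\log(2q/\ell)}{\gamma+1}.\tag{6}$$

The proof, in Appendix A, merges intervals of nodes along a binary tree. It uses the chain-rule argument behind Shearer-type inequalities [14]. Submodularity was used to go beyond the acyclic bound in other index coding problems in [15].

**Theorem 2.** Let $G$ be an integer with $\gamma\le G\le K/\ell$, and put $b=\lfloor K/G\rfloor$ and $\nu=\lfloor b/\ell\rfloor$. Uncoded placement and XOR delivery achieve every rate larger than
$$R_{\rm new}=\frac{K-\gamma b}{\gamma+1}+\Bigl\lceil\frac KG\Bigr\rceil-\ell(\log\nu-1.1).\tag{7}$$

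The proof is in Section IV. Together the two theorems give our main result.

**Theorem 3.** Let $\theta=\min\{\gamma,q/\ell\}$. Under uncoded placement,
$$\frac K{\gamma+1}-\ell\log\frac q\ell-\ell\ \le\ R^*\ \le\ \frac K{\gamma+1}-\ell\log\theta+2.5\ell+1.\tag{8}$$
If $K\ge q^2/\ell$, the two sides differ by $3.5\ell+1$.

*Proof.* The lower bound follows from (6). If $\theta<4$, the upper bound follows from the MN scheme, with user $k$ reading only node $k$.

Let $\theta\ge4$ and take $G=\max\{\gamma,\lfloor q/\ell\rfloor\}$. If $\gamma\ge q/\ell$, then $K/G=q=\theta\ell$. Otherwise $\gamma\le G\le q/\ell<G+1$, which gives $\gamma\ell\le K/G<(\gamma+1)\ell$. In both cases $b<(\gamma+1)\ell$ and $\nu\ge\lfloor\theta\rfloor\ge4\theta/5$. Since $\lceil K/G\rceil\le b+1$,
$$R_{\rm new}\le\frac{K+b}{\gamma+1}+1-\ell\log\nu+1.1\ell\le\frac K{\gamma+1}-\ell\log\theta+\Bigl(2.1+\log\frac54\Bigr)\ell+1,$$
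and $2.1+\log\frac54<2.5$. Finally, $K\ge q^2/\ell$ is equivalent to $\theta=q/\ell$. ∎

**Remark 1.** For fixed $L$ and $M/N$, the condition $K\ge q^2/\ell$ holds for all large $K$. Under this condition $q-\ell\le K/(\gamma+1)\le q$, so
$$R^*=\frac NM-(L-1)\log\frac N{LM}+O(L),$$
with an absolute implied constant. For smaller $K$, the gap in (8) has the extra term $\ell\log\frac{q^2}{K\ell}$. The additive estimate is useful when $LM/N$ is small. When $LM/N$ is close to $1$, the bounds (1) and (2) are sharper.

**Theorem 4.**

1. Under every uncoded placement, every PDA delivery has rate
$$R\ge\frac{K-(2L-1)\gamma}{\gamma+1}.\tag{9}$$
2. If $q$ is an integer, there is an uncoded placement with memory $M$ for which the right side of (4) is at most $q-\sqrt{\ell q}+\ell$, for every request vector and every sequence of users.

The proof is in Appendix C. We now compare with earlier work.

- *Comparison to PDA schemes and to the scheme in [13]:* The rate (1) also satisfies (9). By (8), the rate (1) and the rate of every PDA scheme exceed $R^*$ by at least $\ell(\log\theta-4.5)-2$. This is unbounded for each fixed $L\ge2$. Inequality (9) also shows that the PDA scheme in [7] is within $L-1$ files of the best PDA scheme over all uncoded placements.
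- *Comparison to the lower bound in [13]:* Put $\lambda=\ell/q$. For $\lambda<1/2$, (6) gives
$$\frac{R_{\rm sep}}{R^*}\le\frac1{1-\lambda\log(2/\lambda)},$$
which tends to $1$ as $\lambda\to0$.
- *Comparison to all acyclic bounds:* A converse obtained by combining the inequalities (4) with the memory constraint must allow the placement in Theorem 4. For integer $q$ and $K\ge q^2/\ell$, such a converse is below $R^*$ by at least $\sqrt{\ell q}-\ell\log(q/\ell)-3\ell$. In contrast, these inequalities are exact for $L=1$.
- *Numerical comparison:* For $L=2$, $K=q^2$ and $G=\gamma=q$, the bounds are as follows.

| $N/M$ | Lower bound (2) | Lower bound (6) | $R_{\rm new}$ | $R_{\rm sep}$ |
|---|---|---|---|---|
| 64 | 30.52 | 56.12 | 59.10 | 60.09 |
| 256 | 126.50 | 246.04 | 249.10 | 252.02 |
| 1024 | 510.50 | 1012.01 | 1015.10 | 1020.01 |

## IV. The proposed scheme in Theorem 2

We cut the cycle into blocks and store each packet at most once per block. The broadcast can then carry a separate string to every node. Neighbouring users read a common string, and this is the source of the gain.

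### A. Delivery inside one block

Consider a block with nodes $1,\ldots,\beta$, where $\beta\ge\ell$. In the *block problem*, each file has $\beta$ packets, and node $c$ stores packet $c$ of every file. Each packet has two halves, numbered $0$ and $1$. After learning the requests, the server gives node $i$ a string $Y_i$. There are three requirements.

- Each *inner* user $k\in[1:\beta-\ell]$ recovers all $\beta$ packets of its file from $Y_k$, $Y_{k+\ell}$ and the packets stored at the nodes $[k:k+\ell]$.
- Each user $k\in[\beta-\ell+1:\beta]$ recovers half $0$ of every packet of its file from $Y_k$.
- Each user $k\in[1-\ell:0]$ recovers half $1$ of every packet of its file from $Y_{k+\ell}$.

Without coding, strings of $\beta$ packets suffice.

**Example 1.** Let $L=2$, and let the inner users $1,2,3,4$ request the files $A,B,C,D$. Give nodes $2,3,4$ the packets
$$y_2=A_4\oplus C_1\oplus D_1,\qquad y_3=A_4\oplus B_4\oplus C_1\oplus D_1,\qquad y_4=A_4\oplus B_4\oplus D_1 .$$
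User $1$ knows $C_1,D_1$ and obtains $A_4$ from $y_2$. User $4$ knows $A_4,B_4$ and obtains $D_1$ from $y_4$. User $2$ computes $y_2\oplus y_3=B_4$, and user $3$ computes $y_3\oplus y_4=C_1$. Thus three packets serve four users. User $2$ knows none of the interfering packets, so this is not a PDA delivery.

We repeat this saving at every position and every dyadic length.

**Construction 1.** Treat each residue class modulo $\ell$ separately. Let its nodes be $v_1<\cdots<v_m$. Rename node $v_j$ as node $j$, user $v_j$ as user $j$, and user $v_1-\ell$ as user $0$. An inner user $j\in[1:m-1]$ then reads the strings of nodes $j$ and $j+1$. User $0$ uses only node $1$, and user $m$ uses only node $m$.

For inner users $j,j'$ and $z\in[0:\ell-1]$, let $P_z(j,j')$ be packet $v_{j'}+z$ of the file requested by user $j$. This packet is known to user $j'$.

A *chain* is a pair $(J,z)$, where $z\in[0:\ell-1]$ and $J=[a:a']\subseteq[1:m-1]$ has $2^h$ elements for some $h\ge0$. For $j\in J$, let $p(j)$ be the endpoint of $J$ farther from $j$, with $p(j)=j$ if $h=0$. For each chain, give every node $x\in[a+1:a']$ the packet
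$$y_x=\bigoplus_{j\in J:\ \min\{j,p(j)\}<x\le\max\{j,p(j)\}}P_z(j,p(j)).\tag{10}$$
Everything else that a user requires is sent uncoded, divided between the nodes that it uses.

**Lemma 1.** Let $\nu\ge1$ be an integer with $\beta\ge\nu\ell$, and let $\delta\le\ell(\log\nu-1.1)$ be rational. After splitting the packets into finitely many equal pieces, the uncoded data in Construction 1 can be divided so that the block problem is solved with strings of at most $\beta-\delta$ packets.

The proof is in Appendix B.

### B. Combining the blocks

**Construction 2.** Partition the nodes into $G$ blocks of consecutive nodes, each of size $b$ or $\lceil K/G\rceil$. Let $\mathcal T_j$ be the family of $j$-sets of nodes having at most one node in each block.

**Placement phase.** Split each file into equal packets $W_{n,T}$, $T\in\mathcal T_\gamma$, and store $W_{n,T}$ at the nodes in $T$. Denote its halves by $W^0_{n,T}$ and $W^1_{n,T}$.

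**Delivery phase, Step 1.** For each $S\in\mathcal T_{\gamma+1}$, broadcast
$$\bigoplus_{i\in S}\bigl(W^0_{d_i,S\setminus\{i\}},\ W^1_{d_{i-\ell},S\setminus\{i\}}\bigr).\tag{11}$$

**Delivery phase, Step 2.** Take $T'\in\mathcal T_{\gamma-1}$ and a block $\mathcal B$ disjoint from $T'$. Apply Lemma 1 to the packets $W_{n,T'\cup\{c\}}$, $c\in\mathcal B$. This gives strings $Y_i(T')$ for $i\in\mathcal B$, which we pad with zeros to $\lceil K/G\rceil-\delta$ packets. Having done this for all $T'$ and $\mathcal B$, broadcast for each $S\in\mathcal T_\gamma$
$$\bigoplus_{i\in S}Y_i(S\setminus\{i\}).\tag{12}$$

Placements that choose one cache from each group are familiar from [4], [16], and Step 1 is the MN delivery rule. The logarithmic gain comes from Step 2.

### C. Proof of Theorem 2

*Decoding.* Let $i\in S$. In both (11) and (12), each term indexed by $i'\ne i$ depends only on packets stored at node $i$. So every user reading node $i$ recovers the term indexed by $i$.

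Fix a user $k$ and $T\in\mathcal T_\gamma$, and let $\mathcal B$ be the block containing node $k$. If $T\cap\mathcal B=\emptyset$, the user obtains $W^0_{d_k,T}$ from (11) with $S=T\cup\{k\}$.

Otherwise put $T'=T\setminus\mathcal B$. From (12), the user learns $Y_i(T')$ for every $i\in\mathcal A_k\cap\mathcal B$. By Lemma 1 it recovers $W^0_{d_k,T}$. The same argument with node $k+\ell$ gives $W^1_{d_k,T}$.

*Memory.* Divide every file into $K$ equal parts, and apply the $K$ cyclic shifts of Construction 2 to these parts. Every bit is stored $\gamma$ times, and all nodes store the same amount. That amount is therefore $\gamma N/K=M$ files.

*Rate.* Each $T\in\mathcal T_\gamma$ extends to a member of $\mathcal T_{\gamma+1}$ in at most $K-\gamma b$ ways. Hence Step 1 has rate
$$\frac{|\mathcal T_{\gamma+1}|}{|\mathcal T_\gamma|}\le\frac{K-\gamma b}{\gamma+1}.$$
Step 2 has rate $\lceil K/G\rceil-\delta$. Letting $\delta$ approach $\ell(\log\nu-1.1)$ gives (7). ∎

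## V. Conclusion

For $N\ge K\ge(N/M)^2/(L-1)$ and integer $KM/N$, we determined the optimal rate of cyclic multi-access caching under uncoded placement to within $3.5L$ files. Reading neighbouring caches saves $(L-1)\log\frac N{LM}+O(L)$ files. Neither PDAs nor the $L$-separated placement achieve this saving, and acyclic bounds cannot show that it is the largest possible.

We have not determined the exact rate. It is also open whether the full logarithmic gain is available with fewer users. For $\gamma=1$ it is not, by [13]. Finally, our scheme has exponential subpacketization, and it would be useful to know how much of the gain survives with fewer packets.

## Appendix A: Proof of Theorem 1

Fix a scheme of rate $R$ and one of the cyclic requests. Let $Z$ denote the files that are not requested. Let $\Omega$ be the set of all pairs $\omega=(k,T)$, and put $V_\omega=W_{d_k,T}$. The variables $V_\omega$ and $Z$ are mutually independent.

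Order $\Omega$ so that $|T|$ is nonincreasing, and define
$$\pi(\omega)=\frac1F\,I\bigl(X;V_\omega\mid Z,\ (V_{\omega'})_{\omega'\text{ before }\omega}\bigr)\ge0.$$
Write $\pi(S)=\sum_{\omega\in S}\pi(\omega)$. The chain rule gives $\pi(\Omega)\le R$.

Now fix $t\in[0:K]$ and let $\Omega_t=\{(k,T):|T|\le t\}$. Let $Z_t$ consist of $Z$ and all $V_\omega$ with $\omega\notin\Omega_t$. For $S\subseteq\Omega_t$, put
$$f(S)=\frac1F\,I(X;V_S\mid Z_t).$$

**Proposition 1.** For all $S,S_1,S_2\subseteq\Omega_t$,
$$f(S)\le\pi(S),\qquad f(S_1\cup S_2)\ge f(S_1)+f(S_2)-\pi(S_1\cap S_2).$$

*Proof.* Let $Q$ be any collection of the other independent variables. Then
$$I(X;V_\omega\mid Q)=H(V_\omega)-H(V_\omega\mid X,Q),$$
which does not decrease when $Q$ is enlarged.

Expand $f(S)$ by the chain rule in the chosen order. Since $\Omega\setminus\Omega_t$ precedes $\Omega_t$, the term for $\omega$ is at most $\pi(\omega)$. This proves the first inequality.

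The same monotonicity gives $f(S_1\cup S_2)-f(S_2)\ge f(S_1)-f(S_1\cap S_2)$. Applying the first inequality to $S_1\cap S_2$ proves the second. ∎

Consider an interval $\mathcal I=[a:a+c-1]$ of nodes with $\ell\le c\le K$. When $c=K$, we distinguish intervals by their starting point $a$. The $c-\ell$ users in $\mathcal U(\mathcal I)=[a:a+c-L]$ read only nodes of $\mathcal I$. On $\Omega_t$, define
$$\chi_{\mathcal I}(k,T)=|T\cap\mathcal I|+\mathbf 1\{k\in\mathcal U(\mathcal I)\},\qquad S(\mathcal I)=\{\omega\in\Omega_t:\chi_{\mathcal I}(\omega)\ge1\},$$
and put
$$\Phi(\mathcal I)=f(S(\mathcal I))+\sum_{\omega\in\Omega_t}\pi(\omega)\bigl(\chi_{\mathcal I}(\omega)-1\bigr)^+.$$
By Proposition 1,
$$0\le\Phi(\mathcal I)\le\sum_{\omega\in\Omega_t}\pi(\omega)\chi_{\mathcal I}(\omega).\tag{13}$$

**Proposition 2.** Split $\mathcal I$ into two adjacent intervals $\mathcal I_1,\mathcal I_2$, each of length at least $\ell$. Let $\mathcal D$ be the set of the $\ell$ users in $\mathcal U(\mathcal I)\setminus(\mathcal U(\mathcal I_1)\cup\mathcal U(\mathcal I_2))$. Then
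$$\Phi(\mathcal I)\ge\Phi(\mathcal I_1)+\Phi(\mathcal I_2)+g,\qquad g=\frac1F\sum_{k\in\mathcal D}\ \sum_{|T|\le t,\ T\cap\mathcal I=\emptyset}|W_{d_k,T}|.$$

*Proof.* Write $S_j=S(\mathcal I_j)$. The set $E=S(\mathcal I)\setminus(S_1\cup S_2)$ consists exactly of the pairs appearing in $g$.

The variables $V_{S_1\cup S_2}$ and $Z_t$ determine the contents of all nodes in $\mathcal I$. Together with $X$, they determine the files of the users in $\mathcal D$, and hence $V_E$. By independence and Proposition 1,
$$f(S(\mathcal I))=f(S_1\cup S_2)+g\ge f(S_1)+f(S_2)-\pi(S_1\cap S_2)+g.$$
Since $\chi_{\mathcal I}\ge\chi_{\mathcal I_1}+\chi_{\mathcal I_2}$, we also have
$$(\chi_{\mathcal I}-1)^+\ge(\chi_{\mathcal I_1}-1)^++(\chi_{\mathcal I_2}-1)^++\mathbf 1_{S_1\cap S_2}.$$
Sum this with weights $\pi$ and add it to the previous inequality. The terms $\pi(S_1\cap S_2)$ cancel. ∎

We now prove Theorem 1. Let $\Phi_j$ be the sum of $\Phi(\mathcal I)$ over the $K$ intervals of length $\ell2^j$, averaged over the cyclic requests. Let $\pi_i$ be the corresponding average of $\pi(\{(k,T):|T|=i\})$. Then $\sum_i\pi_i\le R$.

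A set $T$ of size $i$ is disjoint from at least $K-i\ell2^j$ of these intervals. Splitting each interval in half and applying Proposition 2 gives, for $j\in[1:h]$,
$$\Phi_j\ge2\Phi_{j-1}+\ell\sum_{i\le t}w_i(K-i\ell2^j).$$
Divide by $\ell2^j$, sum over $j$, and use $\Phi_0\ge0$. We obtain
$$\frac{\Phi_h}{\ell2^h}\ge\sum_{i\le t}w_i\bigl(K(1-2^{-h})-i\ell h\bigr).$$

The sum of $\chi_{\mathcal I}(k,T)$ over the intervals of length $\ell2^h$ is at most $(|T|+1)\ell2^h$. So (13) gives $\Phi_h/(\ell2^h)\le\sum_{i\le t}(i+1)\pi_i$. The numbers $\pi_i$ do not depend on $t$. Hence, for every $t\in[0:K]$,
$$\sum_{i\le t}\Bigl[(i+1)\pi_i-w_i\bigl(K(1-2^{-h})-i\ell h\bigr)\Bigr]\ge0.$$

Multiply this by $\frac1{t+1}-\frac1{t+2}$ for $t<K$, and by $\frac1{K+1}$ for $t=K$. Adding the results yields
$$R\ge\sum_i\pi_i\ge\sum_iw_i\frac{K(1-2^{-h})-i\ell h}{i+1}.$$
Now (3) gives (5).

For (6), take $h=\lfloor\log(q/\ell)\rfloor$, so that $\ell2^h\le q\le K$. Put $y=q/(\ell2^h)\in[1,2)$. The numerator in (5) equals
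$$K-\gamma\ell\bigl(\log(q/\ell)+y-\log y\bigr),$$
and $y-\log y\le1$ on $[1,2]$. ∎

## Appendix B: Proof of Lemma 1

Fix a residue class. Its number of nodes $m$ satisfies $m\ge\nu$ and $\beta\ge(m-1)\ell$.

**1) Each chain gives one packet to each of its users.** If $h=0$, user $j$ already knows $P_z(j,j)$. Let $h\ge1$. Formula (10) gives $y_a=y_{a'+1}=0$, so every user $j\in J$ can compute $y_j\oplus y_{j+1}$.

The term of a user $j'$ survives in this sum exactly when $j\in\{j',p(j')\}$. User $j$ knows the terms with $p(j')=j$. It therefore recovers $P_z(j,p(j))$.

**2) Different chains give a user different packets.** The index of the packet determines $z$ and $p(j)$. The distance $|j-p(j)|$ is $0$ if $h=0$, and lies in $[2^{h-1}:2^h-1]$ otherwise. So it determines $h$. Then $J$ is the unique interval of length $2^h$ that contains $j$ and has $p(j)$ as an endpoint.

The uncoded demand of an inner user is thus $\beta$ minus the number of chains containing it. Users $0$ and $m$ each have uncoded demand $\beta/2$.

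**3) The uncoded demands fit.** For a set $V$ of nodes, let $\Lambda(V)$ be the number of coded packets given to $V$, plus the uncoded demands of the users that use only nodes of $V$. By the max-flow min-cut theorem, the demands can be divided as required if
$$\Lambda(V)\le|V|(\beta-\delta)\quad\text{for all }V.$$
All data are rational, so the division can be taken rational. Each user uses one node or two adjacent nodes. It therefore suffices to check intervals $V=[u:u+s-1]$.

The inner users that use only nodes of $V$ are $[u:u+s-2]$. A chain $([a:a'],z)$ adds $|[a+1:a']\cap V|$ coded packets to $\Lambda(V)$, and removes $|[a:a']\cap[u:u+s-2]|$ uncoded ones. Its net contribution is

- $-1$ if $u\le a$ and $a'\le u+s-2$;
- $+1$ if $a\le u-1$ and $a'\ge u+s-1$;
- $0$ otherwise.

Let $n_-$ and $n_+$ count the chains of the first and second kind. Put $\varepsilon=\mathbf 1\{1\in V\}+\mathbf 1\{m\in V\}$. Then
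$$\Lambda(V)=(s-1)\beta+\varepsilon\beta/2-n_-+n_+,$$
so we must prove
$$s\delta\le(1-\varepsilon/2)\beta+n_--n_+.\tag{14}$$

With $r=\lceil\log s\rceil$, we have
$$n_-=\ell\sum_{h\ge0}(s-2^h)^+\ge\ell(rs-2^r)\ge\ell s(\log s-1).\tag{15}$$
The last step uses $y-\log y\le1$ for $y=2^r/s\in[1,2)$. Chains contain only inner users, so $n_+=0$ whenever $\varepsilon\ge1$. There are three cases.

- If $\varepsilon=2$, then $s=m\ge\nu$, and (15) gives (14).

- If $\varepsilon=1$, then (15) gives
$$s\delta-n_-\le\ell s\log\frac{2^{-0.1}\nu}{s}\le\frac{2^{-0.1}}{\mathrm e\ln2}\,\ell\nu<\frac{\ell\nu}2\le\frac\beta2 .$$
Here we used $\max_{s>0}s\log(A/s)=A/(\mathrm e\ln 2)$.

- If $\varepsilon=0$, then $m\ge3$. Choose $j$ with $2^j\le m-1<2^{j+1}$. For each $h<j$, the chains of length $2^h$ contribute $\ell(s-2^h)^+$ to $n_-$ and at most $\ell(2^h-s)^+$ to $n_+$. There are $\ell(m-2^j)$ chains of length $2^j$, and no longer ones. Hence
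$$n_--n_+\ge\ell\sum_{h<j}(s-2^h)-\ell(m-2^j)=\ell js-\ell(m-1)\ge\ell js-\beta .$$
Since $j\ge\log m-1\ge\log\nu-1$, we have $\ell j\ge\delta$, and (14) follows. ∎

## Appendix C: Proof of Theorem 4

**1) PDA delivery.** Fix a cyclic request. Call a packet of $W_{d_k,T}$ *isolated* if $T\cap[k:k+2\ell]=\emptyset$. User $k$ lacks every such packet.

Suppose one transmission delivers isolated packets to $g$ users. If the node sets of two of them overlap, we can name them $k,k'$ with $k'\in[k+1:k+\ell]$. Then $\mathcal A_{k'}\subseteq[k:k+2\ell]$, so user $k'$ cannot read the packet intended for user $k$. This contradicts the definition of a PDA delivery.

The $g$ node sets are therefore disjoint, and each of the $g$ packets is stored at no fewer than $g-1$ nodes. Give an isolated packet stored at $T$ the weight $1/(|T|+1)$. Every transmission then carries total weight at most $1$.

For a given $T$, at least $K-(2L-1)|T|$ users $k$ satisfy $T\cap[k:k+2\ell]=\emptyset$. Averaging over the cyclic requests gives
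$$R\ge\sum_iw_i\frac{K-(2L-1)i}{i+1},$$
and (9) follows from (3).

**2) Acyclic bounds.** Use the placement of Construction 2 with $G=\gamma$ blocks of size $q$, without cyclic shifts. Every node stores a fraction $1/q$ of each file.

Let $Q=\mathcal A_{k_1}\cup\cdots\cup\mathcal A_{k_i}$, and let $x_j$ be the fraction of block $j$ lying in $Q$. The $i$th term of (4) is
$$P_i=\prod_{j=1}^{\gamma}(1-x_j).$$

Suppose $P_i>0$, and let $Q$ consist of $c$ maximal intervals. An interval of length $s\ge L$ contains the node sets of only $s-\ell$ users. Thus $\sum_jx_j\ge(i+c\ell)/q$.

No block lies entirely in $Q$, so $Q$ meets at most $2c$ blocks. By the Cauchy–Schwarz inequality, $\sum_jx_j^2\ge i^2/(2cq^2)$. Using $-\ln(1-x)\ge x+x^2/2$ and then the AM–GM inequality, we get
$$-\ln P_i\ge\frac iq+\frac{c\ell}q+\frac{i^2}{4cq^2}\ge\frac iq\Bigl(1+\sqrt{\ell/q}\Bigr).$$
Summing over $i\ge1$ gives
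$$\sum_iP_i\le\frac q{1+\sqrt{\ell/q}}\le q-\sqrt{\ell q}+\ell .\qquad∎$$
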